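# The Exact Price of Heuristic Selection with Independent Monotone Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint solver with restarts can test many branching heuristics at small cutoffs and keep the large cutoffs for those with good rewards. The *Adaptive Single Tournament* (AST) of Koriche *et al.* [2022] does this along Luby's sequence, which loses only a logarithmic factor against the best fixed cutoff. We show that no learner has such a guarantee against the best strategy that reads rewards. We use a black-box model in which heuristics are drawn independently, the successive rewards of a heuristic are independent, and higher rewards never reduce its chance of solving the instance. If an informed strategy needs cost $B$ and the pool has $B^\gamma$ heuristics, the optimal worst-case cost of an uninformed learner is $B^{\alpha(\gamma)+o(1)}$, for an explicit function $\alpha$. With one play per cutoff, this exponent rises to about $1.76$ at $\gamma=1$, and then falls to about $1.43$. A variant of Successive Halving that multiplies ranks attains it for every $\gamma>0$. In contrast, AST with cyclic seeding has a worst-case exponent no better than that of a learner that ignores rewards.

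## 1 Introduction

The running time of backtracking search depends heavily on the variable ordering heuristic, and the right heuristic changes from one instance to the next. Bandit methods address this by choosing heuristics during search [Xia and Yap, 2018; Wattez *et al.*, 2020]. In a solver with restarts, every unsuccessful run can return a reward, such as the size of the pruned search space, which guides later choices.

Koriche *et al.* [2022] observed that Luby's restart sequence is a binary tree whose cutoffs double from one layer to the next. Their algorithm AST runs a knockout tournament on this tree. They bound the layer from which it selects the heuristic with the best limiting reward. Like the analyses of Successive Halving and Hyperband [Karnin *et al.*, 2013; Jamieson and Talwalkar, 2016; Li *et al.*, 2017], this bound is expressed through reward gaps, and it does not address the time needed to solve the instance.

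Luby's sequence, on the other hand, is used for its guarantee on solving time. It is within a logarithmic factor of the best restart schedule for the instance, and that factor is necessary [Luby *et al.*, 1993]. Later refinements also compare with schedules that do not look inside runs [Scaman, 2023]. Once rewards are available, a stronger guarantee would be desirable:

*If higher rewards are always good news, can a learner be nearly as fast as a strategy that knows how to read them?*

Such informed strategies were studied by Kautz *et al.* [2002]. In the work closest to ours, Streeter [2019] characterized the optimal one for a known distribution of runs, and found experimentally that Hyperband and Luby's sequence can be far from it. To our knowledge, the size of the unavoidable gap under monotone rewards has not been determined.

We answer the question negatively, and we find the exact exponent of the gap when rewards are independent and the pool size is a power of the informed cost $B$. Large pools arise when parameter settings, initial orderings or random seeds count as different heuristics. The exponent is not monotone in the pool size. Beyond $B$ heuristics, further candidates are useless to the informed strategy, yet up to a point they make an optimal learner polynomially faster. The matching algorithm changes the sorting key of Successive Halving from the last reward to the product of all past ranks.

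Section 2 describes the model. Section 3 presents the lower bound, the matching algorithm, and the comparison with AST. Section 4 lists open problems. All proofs are given in the appendix.

## 2 Heuristic Selection with Restarts

Let $[K]=\{1,\dots,K\}$ be a pool of heuristics. As in AST, a fixed integer $m\ge1$ gives the number of times a heuristic is played before its cutoff doubles. The plays of a heuristic are numbered $j=0,1,\dots$, and play $j$ costs $c_j=2^{\lfloor j/m\rfloor}$. With $\kappa=(\ln 2)/m$, we have $e^{\kappa j}/2\le c_j\le e^{\kappa j}$.

Each heuristic has a *trace*, made of rewards $R_0,R_1,\dots$ in $[0,1]$ and an index $\tau\in\{0,1,\dots,\infty\}$. Play $j<\tau$ reveals $R_j$, and play $\tau$ solves the instance. A heuristic includes its seed, so repeating a play repeats its outcome. As in the oblivious model of Koriche *et al.*, choosing one heuristic does not alter the rewards of another. Here, rewards are indexed by the heuristic's own plays.

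A *task* is a distribution from which the $K$ traces are drawn independently. We call it *monotone* if both of the following conditions hold.

- The rewards $R_0,R_1,\dots$ are independent, with continuous distribution functions $F_0,F_1,\dots$.
- Given all rewards and the event $\tau\ge j$, the probability that $\tau=j$ is a function $s_j(R_0,\dots,R_{j-1})$ that is nondecreasing in every argument.

A *learner* repeatedly chooses a heuristic and makes its next play. It may be randomized and adaptive, and it may return to a heuristic at any time. Its cost is the total cost of its plays up to and including the solving one. A task is $(B,q)$-*solvable* if some learner designed for that task succeeds within cost $B$ with probability at least $q$.

Such an informed learner tries at most $\min\{K,B\}$ heuristics and spends at most $B$ on each. Spending $B$ on each of $\min\{K,B\}$ heuristics therefore also succeeds with probability at least $q$, without reading any reward. For $K=B^\gamma$, this *blind* baseline costs $B^{1+\min\{\gamma,1\}}$.

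## 3 The Price of Learning

How much of the blind baseline's overhead can rewards remove? Let $I(x)=x-1-\ln x$, which increases on $[1,\infty)$. Define $b^*>1$ and $\alpha^*$ by

$$I(b^*+\kappa)=\kappa,\qquad \alpha^*=1+I(b^*)/\kappa .$$

For $\gamma>0$, put $\beta=\kappa\min\{\gamma,1\}$, and let $b\in[1,b^*]$ be the solution of

$$\beta+I(b)=\kappa\min\{\gamma,\alpha^*\}. \tag{1}$$

Thus $b=1$ for $\gamma\le1$, and $b=b^*$ for $\gamma\ge\alpha^*$. The optimal exponent is

$$\alpha(\gamma)=1+\frac1\kappa\ln\Big(1+\frac{\beta}{b}\Big).$$

It increases on $(0,1]$, decreases on $[1,\alpha^*]$, and equals $\alpha^*$ afterwards. It is always below the blind exponent, which it approaches as $m\to\infty$. Table 1 gives its values for the settings of $m$ tested by Koriche *et al.*

| | $\gamma=1/2$ | $\gamma=1$ | $\gamma\ge2$ |
|---|---|---|---|
| $m=1$ | 1.43 | 1.76 | 1.43 |
| $m=2$ | 1.46 | 1.86 | 1.53 |
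| $m=4$ | 1.48 | 1.92 | 1.62 |
| $m=8$ | 1.49 | 1.96 | 1.70 |
| $m=16$ | 1.49 | 1.98 | 1.77 |
| Blind baseline | 1.50 | 2 | 2 |

Table 1: The exponent $\alpha(\gamma)$, rounded to two decimals.

In the three propositions below, $m$, $\gamma>0$ and $\varepsilon\in(0,1)$ are fixed, $B$ is sufficiently large in terms of them, and $K$ is the smallest even integer at least $B^\gamma$.

### 3.1 Hidden Thresholds

Our hard tasks have one hidden threshold for each of the first $n\approx m\log_2B$ plays. A heuristic solves the instance at play $n$ exactly when its rewards meet all the thresholds. An informed learner drops a heuristic at its first miss. An uninformed one cannot tell which rewards matter.

**Proposition 1.** *For every learner, there is a $(B,1-\varepsilon)$-solvable monotone task on which the learner succeeds within cost $B^{\alpha(\gamma)-\varepsilon}$ with probability at most $\varepsilon$. This holds even if the learner knows $B$ and the reward distributions.*

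On a logarithmic scale, the rewards of a successful heuristic are the thresholds plus exponential noise. We therefore draw the thresholds from the input distribution that achieves the capacity of the exponential noise channel [Verdú, 1996].

The bound also applies to non-stochastic best arm identification with these costs. From play $n$ on, give reward $1$ to the heuristics that meet all thresholds, and reward $0$ to the others. A learner that names an optimal arm can then solve the task at an extra cost of at most $B$. By averaging, the random rewards can be replaced by a fixed table.

### 3.2 Halving by Rank Products

Since any early reward may be decisive, a learner should remember all of them. Algorithm 1 does so by multiplying ranks. This statistic is the rank product of Breitling *et al.* [2004], an empirical form of Fisher's [1932] combination of $p$-values. Its outer loop is the usual doubling trick.

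**Algorithm 1: Rank-Product Halving (RPH)**

```
Input: a pool [K], an integer m ≥ 1
for each phase h = 0, 1, 2, ... do
    Let S = {1, ..., min(K, 2^h)}, and p_i = 1 for all i in S
    for each layer l = 0, ..., h do
        Keep in S the min(K, 2^(h-l)) heuristics with smallest p_i
        for j = lm, ..., lm + m - 1 do
            Make play j of every heuristic in S
            Multiply each p_i by the rank of i's reward within S
              (the highest reward has rank 1)
```

RPH only compares rewards, and it knows neither $B$ nor the task.

**Proposition 2.** *On every $(B,q)$-solvable monotone task, RPH succeeds within cost $B^{\alpha(\gamma)+\varepsilon}$ with probability at least $q-\varepsilon$. The same bound holds when its runs are scheduled along Luby's sequence and the unused runs are paid for.*

The informed learner may use any rule here, including rules that are not lists of thresholds. The main step of the proof shows that threshold tasks are nevertheless the hardest. This resembles the extremal role of series systems among monotone systems in reliability theory [Birnbaum *et al.*, 1966].

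Independence can be relaxed if the law of the rewards is known. Suppose that the conditional distribution function $F_j(r\mid R_0,\dots,R_{j-1})$ is continuous in $r$ and nonincreasing in the earlier rewards. The variables $U_j=F_j(R_j\mid R_0,\dots,R_{j-1})$ are then independent and uniform [Rosenblatt, 1952], and $R_j$ is almost surely a nondecreasing function of $U_0,\dots,U_j$. So Proposition 2 applies to RPH run on the $U_j$, with the functions $s_j$ still unknown.

### 3.3 Single Tournaments

AST places heuristics at the leaves of Luby's tree, and at each internal node it plays the child with the higher last reward. In our model, a run at layer $l$ consists of plays $lm,\dots,lm+m-1$. Koriche *et al.* leave the order of the leaves open, and we take the cyclic order $1,\dots,K,1,\dots$.

**Proposition 3.** *There is a $(B,1-\varepsilon)$-solvable monotone task on which AST with cyclic seeding succeeds within cost $B^{1+\min\{\gamma,1\}-\varepsilon}$ with probability at most $\varepsilon$.*

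For large pools and $m=1$, the worst-case exponent of AST is thus at least $2$. It can be improved to $\alpha^*=1.432\ldots$ on the same restart sequence, and no learner can improve it further.

## 4 Conclusion

For independent monotone rewards and polynomially large pools, we have determined the cost of not knowing how rewards predict success. It is polynomial, and one comparison-based algorithm attains the optimal exponent at every such pool size.

Two questions remain. The first is the exponent for positively dependent rewards whose law is unknown, where Proposition 1 still applies but we have no matching algorithm. The second concerns actual solvers. Our bounds are black-box bounds, and we have not shown that hidden thresholds arise from the pruned tree size on concrete instances, or when heuristics share nogoods.

## Appendix: Proofs

Asymptotic notation refers to $B\to\infty$ and is uniform over tasks and learners. Write

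$$w=(\ln B)^{2/3},\qquad \nu=b+\beta,\qquad J=\ln(\nu/b),$$

so that $\kappa\alpha(\gamma)=\kappa+J$. We have

$$I(\nu)=\beta+I(b)-J,\qquad I(b)\le J, \tag{2}$$

with $I(b)=J$ when $\gamma\ge\alpha^*$. The identity follows by expansion. The inequality is clear for $\gamma\le1$. For $\gamma>1$, it follows from $I(\nu)\le I(b^*+\kappa)=\kappa=\beta$.

We replace each reward by $E_j=-\ln(1-F_j(R_j))$. These are independent standard exponential variables, and the change preserves ranks and the monotonicity of $s_j$ almost surely. If $\Gamma_j$ is a sum of $j$ such variables, Chernoff's bound gives

$$\Pr(\Gamma_j\ge t)\le\lambda^j e^{-(1-1/\lambda)t}\qquad(\lambda\ge1). \tag{3}$$

The *blank execution* of a learner is the one in which every play returns its reward and none solves the instance. It agrees with the true execution until the first success.

### A.1 Proof of Proposition 1

**The tasks.** Let $n=\lfloor(\ln B-5w/\min\{\gamma,1\})/\kappa\rfloor$, so that $e^{\kappa n}=B^{1-o(1)}$. Rewards are uniform on $[0,1]$. Given $a\in[0,\infty)^n$, call a heuristic *good* if $E_j\ge a_j$ for all $j<n$. Good heuristics have $\tau=n$, and the others have $\tau=\infty$. This task is monotone.

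Draw the $a_j$ independently. Each is $0$ with probability $b/\nu$, and is otherwise exponential with mean $\nu$. Its mean is $\beta$. Let $A_j=\sum_{k<j}a_k$, and let $G$ be the event that $|A_j-\beta j|\le w$ for all $j\le n$. By Kolmogorov's inequality, $\Pr(G)=1-O(n/w^2)=1-o(1)$.

**The informed learner.** Fix $a\in G$. Try $K_0=\lceil e^{\beta n+2w}\rceil\le K$ heuristics, dropping each at its first missed threshold. Each is good with probability $e^{-A_n}\ge e^{-\beta n-w}$, so one of them is good with probability $1-o(1)$. Since $\beta\le\kappa$, the expected cost is at most

$$K_0\sum_{j\le n}e^{\kappa j-A_j}\le2(n+1)e^{\kappa n+3w}=o(B).$$

By Markov's inequality, the task is $(B,1-o(1))$-solvable.

**An arbitrary learner.** Let $T=B^{\alpha(\gamma)-\varepsilon}$ and $\delta=\kappa\varepsilon/2$. Within cost $T$, the blank execution tries at most $\min\{K,T\}=O(B^{\min\{\gamma,\alpha^*\}})$ heuristics. As traces are i.i.d., we may assume that these are the first ones in the pool. Call a heuristic *high* if $\sum_{j<n}E_j>(\nu+\delta)n$.

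We first show that high good heuristics are too rare to be found. For a good heuristic, the excesses $E_j-a_j$ are independent standard exponentials. So for $a\in G$, inequality (3) with $\lambda=b+\delta$ gives

$$\Pr(\text{good and high})=e^{-A_n}\Pr\big(\Gamma_n>(\nu+\delta)n-A_n\big)\le e^{-n(\beta+I(b+\delta))+w}.$$

By (1) and $I(b+\delta)>I(b)$, the probability that any tried heuristic is good and high is $o(1)$.

We next show that the remaining good heuristics are too hard to recognize. Let $\theta=\beta/(b\nu)=1/b-1/\nu$. For $x\ge0$,

$$\mathbb E\big[e^{a_j/b}\,\mathbf 1\{a_j\le x\}\big]=\frac b\nu+\frac{\beta}{\nu^2}\int_0^xe^{\theta u}\,du=\frac b\nu\,e^{\theta x}.$$

On $G$ we have $A_n\ge\beta n-w$. Hence, for any fixed $x\in[0,\infty)^n$ with $\sum_jx_j\le(\nu+\delta)n$,

$$\Pr_a\big(G\text{ and }a_j\le x_j\text{ for all }j\big)\le e^{-(\beta n-w)/b}\,e^{-Jn}\,e^{\theta(\nu+\delta)n}\le e^{-(J-\delta)n+w},$$

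where we used $\theta\nu=\beta/b$ and $\theta\le1$.

The blank execution is independent of $a$, and it gives play $n$ to at most $2Te^{-\kappa n}$ heuristics. The probability that $G$ holds and one of them is good but not high is therefore at most

$$2Te^{-(\kappa+J-\delta)n+w}=B^{-\varepsilon/2+o(1)}.$$

Altogether, $\Pr(G\text{ and success within }T)=o(1)$. Since $\Pr(G)\to1$, some $a\in G$ gives success probability $o(1)$. ∎

### A.2 Proof of Proposition 2

Set

$$\zeta=\frac{\kappa\varepsilon}2,\qquad \delta=\frac\zeta4\Big(1-\frac1\nu\Big),\qquad n=\Big\lceil\frac{\ln B+w}\kappa\Big\rceil,\qquad h=\Big\lceil\frac{(\kappa+J+\zeta)n}{\ln2}\Big\rceil .$$

Phases $0,\dots,h$ cost at most $m(h+1)2^{h+1}=B^{\alpha(\gamma)+\varepsilon/2+o(1)}$. It suffices to show that phase $h$, run on its own, succeeds with probability at least $q-o(1)$.

In this phase, $M_j=\min\{K,2^{h-\lfloor j/m\rfloor}\}$ heuristics receive play $j$. For $j\le n$ we have $M_j\ge\min\{K,e^{\kappa(n-j)+\zeta n}\}$, and hence $\ln M_j=\Theta(n)$. Define $\rho$ by

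$$\ln M_0=n(\beta+I(b))+\rho .$$

Then

$$-O(w)\le\rho\le\zeta n+O(1). \tag{4}$$

The lower bound follows from (1) and (2). The upper bound follows from $M_0\le K$ if $\gamma\le\alpha^*$, and from $M_0\le2^h$ otherwise.

**Step 1: Replacing the informed learner by a monotone rule.** We use a Lagrangian argument in the style of Streeter [2019]. Charge play $j\le n+1$ a fee

$$t_j=\max\{e^{\kappa(j-n)},\,e^{-w}/K\}.$$

Note that $\ln(1/t_j)\le\ln M_j+w$ for $j\le n$. Put $v_{n+1}=0$. For $j=n,\dots,0$ and $x\in[0,\infty)^j$, define

$$\bar v_j(x)=\int_0^\infty v_{j+1}(x,y)e^{-y}dy,\qquad u_j(x)=s_j(x)+(1-s_j(x))\,\bar v_j(x).$$

Let $v_j(x)=u_j(x)$ if $u_j(x)\ge t_j$, and $v_j(x)=0$ otherwise. All these functions are nondecreasing, by backward induction. Along a trace, we write $v_j$ for $v_j(E_0,\dots,E_{j-1})$. Call a heuristic *viable* if $\tau\le n$ and $v_j>0$ for all $j\le\tau$. By the recursion, this has probability $v_0$.

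Consider any rule for continuing a heuristic after $j\le n+1$ unsuccessful plays with history $x$. Its success probability minus its expected further fees is at most $v_j(x)$. For $j=n+1$, this holds because $t_{n+1}\ge1$. For smaller $j$, stopping yields $0$, and by induction playing yields at most $u_j(x)-t_j\le v_j(x)$.

Now stop the informed learner at cost $B$, and assume that it never repeats a play. Once its random choices and the other traces are fixed, it acts on heuristic $i$ as such a rule. Apply the bound from the first index at which $v_j=0$. It shows that the probability that $i$ solves the instance without being viable is at most the expected fees paid for $i$. The fees of all heuristics total at most $2Be^{-\kappa n}+(n+2)e^{-w}=o(1)$. Consequently,

$$1-(1-v_0)^K\ge q-o(1). \tag{5}$$

If $v_0=0$, there is nothing left to prove. So assume that $v_0\ge t_0\ge e^{-\kappa n}$.

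**Step 2: Viable heuristics have large rewards.** Conditionally on viability, we construct independent standard exponentials $Z_0,\dots,Z_{n-1}$ such that

$$E_j\ge Z_j+\ln(v_{j+1}/v_j)\qquad\text{for all }j<\tau. \tag{6}$$

Given viability, $\tau>j$ and the history $x$, the variable $E_j$ has density $e^{-y}v_{j+1}(x,y)/\bar v_j(x)$. Let $H$ be its upper tail function, and put $Z_j=-\ln H(E_j)$. For $j\ge\tau$, let $Z_j$ be a fresh standard exponential. Each $Z_j$ is standard exponential given the past, so the $Z_j$ are independent. By monotonicity, and because $\bar v_j\le v_j$ along a viable trace,

$$H(y)\ge e^{-y}\,\frac{v_{j+1}(x,y)}{\bar v_j(x)}\ge e^{-y}\,\frac{v_{j+1}(x,y)}{v_j(x)} .$$

Taking logarithms gives (6).

**Step 3: Some successful heuristic stays above a line.** Ranks cannot resolve arbitrarily large rewards, so let $X_j=\min\{E_j,\ln M_j+2w\}$. Put

$$D=(\beta-\delta)n+\rho,\qquad L_j=(b+\kappa)j-\kappa n+D-\delta n .$$

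Call a heuristic *promising* if $\tau\le n$ and $\sum_{k<j}X_k\ge L_j$ for all $1\le j\le\tau$. Let $\pi$ be the probability of this event.

Call a sequence of $n$ nonnegative numbers *regular* if its terms are at most $w$ and, for every $j\le n$, its first $j$ terms sum to at least $bj-\delta n$. Let $\psi$ be the probability that $n$ independent standard exponentials form a regular sequence. We claim that

$$\pi\ge\min\{v_0,e^{-D}\}\,\psi. \tag{7}$$

Let $d=\max\{0,D+\ln v_0\}$. Consider the event that the heuristic is viable, $Z_0\ge d$, and $(Z_0-d,Z_1,\dots,Z_{n-1})$ is regular. By memorylessness, its probability is $v_0e^{-d}\psi$, which is the right side of (7).

On this event, the right side of (6) is at most $\ln M_j+2w$. For $j\ge1$, this follows from $v_j\ge t_j$. For $j=0$, it follows from

$$d+\ln(v_1/v_0)\le\max\{\ln(1/t_0),D\}\le\ln M_0+w .$$

So (6) remains true with $X_j$ in place of $E_j$. Summing it, we obtain for $1\le j\le\tau$

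$$\sum_{k<j}X_k\ge(bj-\delta n)+\ln v_j+(d-\ln v_0)\ge bj-\delta n+\kappa(j-n)+D=L_j .$$

This proves (7).

To estimate $\psi$, let $b'=\max\{1,b-\delta/2\}$. With probability $1-o(1)$, a sequence of $n$ independent exponentials of mean $b'$ has all terms at most $w$ and all partial sums within $w$ of their means. Such a sequence is regular. Its density under the standard law is at least $e^{-nI(b')-w}$ times its density under the law with mean $b'$. Hence $\psi=1-o(1)$ if $b=1$, and $\psi\ge e^{-n(I(b)-\eta)}$ for a constant $\eta>0$ if $b>1$.

If $\gamma\le1$, then $M_0=K$ and $Ke^{-D}=e^{\delta n}$. By (5), (7) and the concavity of $p\mapsto1-(1-p)^K$,

$$1-(1-\pi)^{K}\ge\psi\Big(1-\big(1-\min\{v_0,e^{-D}\}\big)^K\Big)\ge q-o(1).$$

If $\gamma>1$, then $\beta=\kappa$, and (4) and (7) give $M_0\pi\ge e^{\eta n}\min\{e^\rho,e^{\delta n}\}\to\infty$. In both cases, the initial set of phase $h$ contains a promising heuristic with probability at least $q-o(1)$.

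**Step 4: Ranks preserve the line.** Consider the blank execution of phase $h$. For a heuristic that has rank $r$ at play $j$, let $Y_j=\ln(M_j/r)$. Its *score* after $j$ plays is $\sum_{k<j}Y_k$, and RPH keeps the highest scores.

Let $j<n$, and let $y\in[0,\ln M_j-w]$ be a multiple of $1/n$. Given the past, the number of current heuristics with $E_j\ge y$ is binomial with mean $M_je^{-y}\ge e^w$. It exceeds $e^{1/n}$ times this mean with probability at most $\exp(-e^w/(3n^2))$. There are $O(n^3)$ pairs $(j,y)$. So, with probability $1-o(1)$, every heuristic that receives a play $j<n$ satisfies

$$Y_j\ge\min\{E_j,\ln M_j-w\}-\frac2n\ge\big(1-O(w/n)\big)X_j-\frac2n .$$

Since $L_j=O(n)$, a promising heuristic that has received $j$ plays, with $1\le j\le\tau$, then has score at least $L_j-\delta n$.

**Step 5: There is room for every heuristic above the line.** Given the past, the rank of each current heuristic is uniform. So the conditional expectation of $e^{(1-1/\nu)Y_j}$ is at most $\int_0^1u^{1/\nu-1}du=\nu$. Let $C_j$ be the number of heuristics that receive $j\le n$ plays and then have score at least

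$$L_j-\delta n=\nu j-(\kappa-\beta)(n-j)+\rho-3\delta n .$$

Markov's inequality gives $\mathbb E\,C_j\le M_0\nu^je^{-(1-1/\nu)(L_j-\delta n)}$. Therefore

$$
\begin{aligned}
\ln\big(e^{\kappa j}\,\mathbb E\,C_j\big)&\le n(\beta+I(b))+(\kappa-I(\nu))j+(\kappa-\beta)(n-j)+\rho/\nu+3\delta n\\
&\le(\kappa+J)n+\rho/\nu+3\delta n\\
&\le h\ln2-\delta n+O(1).
\end{aligned}
$$

The second line uses (2), which implies $I(\nu)\le\beta$. The third uses (4) and the choice of $\delta$. Hence, with probability $1-o(1)$, we have $C_j\le2^he^{-\kappa j}$ for all $j\le n$.

The selection before play $j=lm$ either removes nothing or keeps $2^{h-l}=2^he^{-\kappa j}$ heuristics. So it keeps every heuristic counted by $C_j$. By Step 4 and induction on layers, a promising heuristic survives until play $\tau$, which solves the instance. Together with Step 3, this proves the first assertion.

**Scheduling along Luby's sequence.** Let $g=h+1+\lceil\log_2(h+1)\rceil$. The prefix of Luby's sequence that ends at the first cutoff $2^g$ is a complete tree of height $g$. Its right subtree contains at least $h+1$ successive subtrees of height $h$, each with $2^{h-l}$ runs of cutoff $2^l$ for every $l\le h$. Assign the layers of phase $h$ to these subtrees, one layer each, in order. Since $g$ increases strictly with $h$, different phases use disjoint runs. Phase $h$ then ends at total cost at most $m(g+1)2^g=O(h^22^h)$, which is below $B^{\alpha(\gamma)+\varepsilon}$. ∎

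### A.3 Proof of Proposition 3

Take $n$, $K_0$ and the task of Section A.1, with thresholds $a=(\beta n,0,\dots,0)$. The informed learner of that section finds a good heuristic with probability $1-o(1)$, at expected cost $O(K_0e^{(\kappa-\beta)n})=o(B)$. So the task is $(B,1-o(1))$-solvable.

Since $K$ is even, the leaves of AST always form the pairs $\{2i-1,2i\}$, and each pair is decided by $R_{m-1}$. Condition on the winners of these pairs and on all rewards of index at least $m$. This determines the heuristic played at every node of the blank execution. The reward $R_0$ of a winner is still distributed as the maximum of two uniform variables if $m=1$, and as one uniform variable otherwise. Thus each winner is good with probability at most $2e^{-\beta n}$.

Within cost $T$, at most $2Te^{-\kappa n}$ heuristics receive play $n$, and all of them are pair winners because $n\ge m$. The success probability is at most $4Te^{-(\kappa+\beta)n}$, which is $o(1)$ for $T=B^{1+\min\{\gamma,1\}-\varepsilon}$. ∎
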